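\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Heavy-tailed combination of dependent $p$-values:\\ a short proof of asymptotic robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Sums of heavy-tailed transforms of $p$-values, such as the Cauchy and harmonic mean statistics, are widely used when the dependence among tests is unknown. Fang, Chang, Park and Tseng showed that, for pairwise normal $z$-scores and a regularly varying transformation, the null tail of the sum is asymptotically the same as under independence. They also showed that only tail index one keeps this property under perfect correlation. We give a self-contained proof that takes less than a page. We condition on the smaller of two $z$-scores, which bounds the density of the larger by one fixed integrable function. This controls all joint extremes at once, whatever their signs, and a pointwise counting inequality finishes the argument. No normal tail estimate, limit theorem for sums or monotonicity of the transformation is needed. Finally, we give a short proof of the accompanying power theorem and remove one of its conditions.

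\section{Introduction}\label{s:intro}
A global null hypothesis is often tested by merging $n$ $p$-values into one statistic $T=\sum_{i=1}^n g(p_i)$. In applications such as SNP-set analysis the $p$-values are correlated in an unknown way, so the exact null distribution of $T$ is unavailable. The Cauchy test \citep{LX} and the harmonic mean test \citep{Wilson} address this by choosing $g$ so that $U=g(p)$ has a heavy tail. \citet{FCPT} extended the idea to regularly varying $U$. Their main theorem states that $P(T>t)\sim nP(U>t)$ when the $p$-values come from pairwise normal $z$-scores with no perfect correlation. Their second theorem adds weights and perfect correlations.

Existing proofs fall into three categories. The first reduces the result to a theorem of \citet{CY} on sums of quasi-asymptotically independent variables. \citet{FCPT} check its hypothesis with a bivariate normal inequality of \citet{Willink} for two large positive terms, and with a separate regression argument for terms of opposite signs. \citet{GJW} follow the same reduction, and obtain uniformity in the correlations and one-sided $p$-values. The second category uses multivariate regular variation \citep{CGSS,Liu}. It reaches well beyond normal scores, but requires the theory of exponent measures together with the asymptotic independence of normal extremes \citep{Sibuya}. The third is the recent approach of \citet{YX}, which allows approximate $p$-values and growing $n$. It conditions on the rarer of two extreme events, restricts the conditioning variable to a bounded range and estimates the discarded part.

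In this paper, we show that the theorem follows from two elementary observations. First, if $|x|\le|y|$ then $|y-\rho x|\ge(1-|\rho|)|y|$. Hence the conditional density of the larger of two normal scores, given the smaller, has an integrable bound that does not involve the smaller. It follows that two scores seldom fall in the same rare set, whatever its shape. Second, unless two terms are large in absolute value, a sum is close to one of its terms. The second observation is the classical principle of one big jump, which we write as a single inequality between indicators. The closest earlier work is discussed in the remark at the end of Section~\ref{s:tail}.

Section~\ref{s:setting} gives the notation and conditions. Section~\ref{s:tail} states the tail approximation, and Section~\ref{s:power} states the power theorem. Section~\ref{s:disc} is a brief discussion. All proofs are in the Appendix, where Section~\ref{a:1} contains the whole proof of the main theorem.

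\section{Null tail and power of regularly varying methods}
\subsection{Regularly varying transformations of normal scores}\label{s:setting}
We write $\bar F=1-F$ for a distribution function $F$, and $\phi$ and $\Phi$ for the standard normal density and distribution function. The relation $u(t)\sim v(t)$ means $u(t)/v(t)\to1$ as $t\to\infty$.

\begin{definition}
For $\gamma>0$, we write $F\in R_{-\gamma}$ if $\bar F(ct)/\bar F(t)\to c^{-\gamma}$ as $t\to\infty$ for every $c>0$.
\end{definition}

Let $X_1,\dots,X_n$ be normal scores with means $\mu_i$, unit variances and correlations $\rho_{ij}$. For a real-valued Borel function $g$ and fixed weights $w_i>0$, put
\[
p_i=2\bar\Phi(|X_i|),\qquad U_i=g(p_i),\qquad T=\sum_{i=1}^nU_i,\qquad T_w=\sum_{i=1}^nw_iU_i .
\]
Terms with zero weight can be deleted, and the value $g(1)$ is immaterial. Under $H_0:\mu_1=\dots=\mu_n=0$, every $U_i$ has the law of one variable $U$, with distribution function $F$. \citet{FCPT} work under the following conditions.

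\medskip
\noindent\textbf{(A1)} Each pair $(X_i,X_j)$ is bivariate normal.

\noindent\textbf{(A2)} $F\in R_{-\gamma}$, and $g$ is continuous and either (A2.1) strictly decreasing on $(0,1)$, or (A2.2) bounded below and strictly decreasing on some interval $(0,c)$.

\noindent\textbf{(A3)} $\bar F(t)/P(|U|>t)$ has a positive limit as $t\to\infty$.

\medskip
\noindent For the null tail we need only the following consequence of (A2) and (A3).

\medskip
\noindent\textbf{(B)} $F\in R_{-\gamma}$ and $P(|U|>t)=O(\bar F(t))$.

\medskip
\noindent Condition (B) concerns the law of $U$ alone. It holds for the Box--Cox, harmonic mean, Cauchy and truncated Cauchy transformations.

\subsection{Tail approximation under dependence}\label{s:tail}
The main result allows weights from the start, since they add nothing to the proof.

\begin{theorem}\label{t:1}
Assume (A1) and (B), and let $|\rho_{ij}|<1$ for all $i\ne j$. Then under $H_0$,
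\[
P(T_w>t)\sim\Big(\sum_{i=1}^nw_i^\gamma\Big)P(U>t).
\]
In particular, $P(T>t)\sim nP(U>t)$.
\end{theorem}

This contains Theorem 1 and Corollary 2 of \citet{FCPT}. As in that paper, only pairs of scores are assumed to be jointly normal.

We next allow perfect correlations. Since $|\rho_{ij}|=1$ means $X_i=\pm X_j$ almost surely under $H_0$, it defines an equivalence relation on the indices. Let $I_1,\dots,I_K$ be its classes, and let $W_h=\sum_{i\in I_h}w_i$.

\begin{theorem}\label{t:2}
Assume (A1) and (B). Then under $H_0$, for any correlations,
\[
P(T_w>t)\sim\Big(\sum_{h=1}^KW_h^\gamma\Big)P(U>t).
\]
\end{theorem}

Theorem 2 of \citet{FCPT} is the case in which one class is $\{1,\dots,m\}$ and the others are singletons. The special role of $\gamma=1$ follows at once.

\begin{corollary}\label{c:1}
In Theorem~\ref{t:2}, suppose that $\sum_iw_i=n$ and that some pair of scores is perfectly correlated. Then the limit of $P(T_w>t)/\{nP(U>t)\}$ equals $1$ if $\gamma=1$, exceeds $1$ if $\gamma>1$, and is less than $1$ if $\gamma<1$.
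\end{corollary}

\noindent\underline{Remark}:

The counting step in our proof is a compact form of a standard argument. See \citet[Section VIII.8]{Feller} for independent terms, and \citet[Lemma 2.1]{DR}, \citet[Lemma 3.1]{JM} and \citet{CY} for dependent terms. We use one error term for both bounds, so that the union bound, the Bonferroni inequality and the treatment of negative terms become one pointwise inequality.

The qualitative conclusion of the Gaussian step is also known. \citet[Section 3.2]{BD} show that arbitrary transforms of a nondegenerate normal pair are asymptotically independent. This can be deduced from the hypercontractive inequality of \citet{Nelson}, and a related criterion through square-integrable copula densities is due to \citet{Beare}. We use none of these results. Lemma~\ref{l:1} gives the fact directly from the triangle inequality, and we have not found this argument elsewhere. Conditional normal densities also underlie the method of \citet{YX}, but they condition on the rarer event. Conditioning on the smaller score makes their truncation unnecessary.

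\subsection{Power against sparse alternatives}\label{s:power}
We now let $n\to\infty$ in the setting of \citet{DJ}. Fix $0<\beta<1/2$ and $0<\tau<1$. Under the alternative, $|\mu_i|=\sqrt{2\tau\log n}$ on a set $S$ of $n^\beta$ indices, and $\mu_i=0$ elsewhere. We add one condition.

\medskip
\noindent\textbf{(C1)} The scores are jointly normal, and $\rho_{ij}=0$ whenever $|i-j|>d_0$, for a fixed integer $d_0$.

\medskip
\noindent Let $t_\alpha$ be the upper $\alpha$-quantile of $T$ under $H_0$, computed either under the true correlations or under independence. In case (A2.2), continuity of $g$ is understood to include $p=1$, as it does for the truncated Cauchy method.

\begin{theorem}\label{t:3}
Assume (A2), (A3) and (C1), with $0<\gamma\le1$. If $\sqrt\tau+\sqrt\beta>1$, then for every $0<\alpha<1$, $P(T>t_\alpha)\to1$ under the alternative.
\end{theorem}

This is Theorem 3 of \citet{FCPT} without their condition (C2), which bounds the slowly varying part of $\bar F$ by powers of a logarithm. We keep their plan of showing that the largest term outweighs the rest. A standard fractional moment bound replaces their use of the stable limit theorem of \citet{Davis}.

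\section{Discussion}\label{s:disc}
The simplification is threefold. Firstly, the original proof estimates joint extremes of equal and of opposite signs by different methods, and translates each into an event for the scores through the monotonicity of $g$. Here one bound on $P(X\in A,Y\in A)$ covers all of them, so the cases (A2.1) and (A2.2) disappear, and no normal tail probability is ever estimated. Secondly, the theorem on dependent sums and the separate treatment of weights are replaced by inequality~\eqref{e:count}, which is checked directly. The only analytic facts used are dominated convergence and the definition of regular variation. Thirdly, the power theorem needs neither a limit law for $T$ nor estimates of its norming constants.

The null results remain statements for fixed $n$ as $t\to\infty$. They do not bound the type I error at a fixed level, and the error term in the proof deteriorates as a correlation approaches $\pm1$.

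\appendix
\section{Technical arguments}
\subsection{Proof of Theorem \ref{t:1}}\label{a:1}
We need one lemma.

\begin{lemma}\label{l:1}
Let $(X,Y)$ be standard bivariate normal with correlation $\rho$, where $|\rho|\le r<1$. Let $k(y)=\phi((1-r)y)/\sqrt{1-r^2}$. Then for every Borel set $A$,
\[
P(X\in A,\,Y\in A)\le2P(X\in A)\int_Ak(y)\,dy .
\]
\end{lemma}

\begin{proof}
Given $X=x$, the density of $Y$ is $\phi((y-\rho x)/\sigma)/\sigma$, where $\sigma=\sqrt{1-\rho^2}\in[\sqrt{1-r^2},1]$. For $|y|\ge|x|$ we have $|y-\rho x|\ge(1-r)|y|$, so this density is at most $k(y)$. Since $(X,Y)$ and $(Y,X)$ have the same law,
\[
P(X\in A,\,Y\in A)\le2P(X\in A,\,Y\in A,\,|Y|\ge|X|)\le2P(X\in A)\int_Ak(y)\,dy.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:1}}]
Choose $r<1$ with $|\rho_{ij}|\le r$ for all $i\ne j$. Write $U_i=f(X_i)$, where $f(x)=g(2\bar\Phi(|x|))$. The sets $A_a=\{x:|f(x)|>a\}$ decrease to the empty set as $a\to\infty$, and $k$ is integrable, so $\int_{A_a}k\to0$. By Lemma~\ref{l:1} and (B), for $i\ne j$,
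\begin{equation}\label{e:pair}
P(|U_i|>a,\,|U_j|>a)\le2P(|U|>a)\int_{A_a}k=o(\bar F(a)).
\end{equation}

Fix $0<\varepsilon<1$. For $t>0$, put $a=\varepsilon t/\sum_iw_i$, and let $N$ be the number of indices with $|U_i|>a$. We claim that
\begin{equation}\label{e:count}
\sum_i1\{w_iU_i>(1+\varepsilon)t\}-N(N-1)\le1\{T_w>t\}\le\sum_i1\{w_iU_i>(1-\varepsilon)t\}+N(N-1).
\end{equation}
Every index counted in the left sum has $U_i>a$, so that sum is at most $N$. If $N\ge2$, the left side is therefore at most $0$, and the right side is at least $2$. If $N\le1$, choose $l$ such that $|U_i|\le a$ for all $i\ne l$. Then only $l$ can be counted in the left sum, and $|T_w-w_lU_l|\le\varepsilon t$, which gives both inequalities.

Since $a/t$ is constant, \eqref{e:pair} and regular variation give
\[
E\{N(N-1)\}=\sum_{i\ne j}P(|U_i|>a,\,|U_j|>a)=o(\bar F(t)).
\]
Take expectations in \eqref{e:count} and divide by $\bar F(t)$. Regular variation yields
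\[
(1+\varepsilon)^{-\gamma}\sum_iw_i^\gamma\le\liminf_{t\to\infty}\frac{P(T_w>t)}{\bar F(t)}\le\limsup_{t\to\infty}\frac{P(T_w>t)}{\bar F(t)}\le(1-\varepsilon)^{-\gamma}\sum_iw_i^\gamma .
\]
Let $\varepsilon\to0$.
\end{proof}

\noindent\textbf{Remark A1.1:} The correlations enter the proof only through $r$, so the convergence is uniform over $\max_{i\ne j}|\rho_{ij}|\le r$. The form of $f$ is never used, so Theorem~\ref{t:1} also holds for one-sided $p$-values. Both extensions were obtained by \citet{GJW} for quantile transformations.

\subsection{Proof of Theorem \ref{t:2} and Corollary \ref{c:1}}
\begin{proof}[\textbf{Proof of Theorem \ref{t:2}}]
Within a class, the $|X_i|$, and hence the $U_i$, agree almost surely. Pick one index $i_h$ from each $I_h$. Then $T_w=\sum_hW_hU_{i_h}$ almost surely, and no two of the chosen scores are perfectly correlated. Apply Theorem~\ref{t:1} to these $K$ scores.
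\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:1}}]
The limit is $n^{-1}\sum_hW_h^\gamma$, where $\sum_hW_h=n$ and $K<n$. It equals $1$ if $\gamma=1$. By Jensen's inequality, it is at least $(n/K)^{\gamma-1}>1$ if $\gamma>1$, and at most $(n/K)^{\gamma-1}<1$ if $\gamma<1$.
\end{proof}

\subsection{Proof of Theorem \ref{t:3}}
\begin{proof}[\textbf{Proof of Theorem \ref{t:3}}]
Since $\bar F$ is monotone and $\bar F(2t)/\bar F(t)\to2^{-\gamma}$, we have $\bar F(t)=t^{-\gamma+o(1)}$. Choose $b$ and then $\kappa$ such that
\[
1<\sqrt{\gamma b}<\sqrt\tau+\sqrt\beta,\qquad 1/b<\kappa<\gamma .
\]
Then $E|U|^\kappa<\infty$ by (A3). As $\kappa<1$, nonnegative variables satisfy $(\sum_iV_i)^\kappa\le\sum_iV_i^\kappa$. If $EV_i^\kappa\le C$ for all $i$, Markov's inequality therefore gives, under any dependence,
\begin{equation}\label{e:markov}
P\Big(\sum_{i=1}^nV_i>n^b\Big)\le Cn^{1-\kappa b}\to0 .
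\end{equation}

Under $H_0$, \eqref{e:markov} with $V_i=|U_i|$ shows that $t_\alpha\le n^b$ for large $n$. Under the alternative, \eqref{e:markov} applies to $V_i=\max(-U_i,0)$. Indeed, in case (A2.2) these variables are uniformly bounded. In case (A2.1), $V_i$ is a nonincreasing function of $|X_i|$, and a nonzero mean makes $|X_i|$ stochastically larger, so $EV_i^\kappa\le E|U|^\kappa$. Since $T\ge\max_iU_i-\sum_iV_i$, it remains to show that $P(\max_iU_i>2n^b)\to1$.

By (A2), $g$ is strictly decreasing near $0$ and bounded above away from $0$. For large $n$, the event $\{U_i>2n^b\}$ is thus $\{|X_i|>x_n\}$, where $2\bar\Phi(x_n)=\bar F(2n^b)=n^{-\gamma b+o(1)}$. Because $\log\bar\Phi(x)\sim-x^2/2$, we get $x_n\sim\sqrt{2\gamma b\log n}$. Hence, for $i\in S$,
\[
P(U_i>2n^b)\ge\bar\Phi\big(x_n-\sqrt{2\tau\log n}\big)=n^{-\lambda+o(1)},\qquad\lambda=(\sqrt{\gamma b}-\sqrt\tau)^2<\beta,
\]
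where we used $\tau<1<\gamma b$. Some residue class modulo $d_0+1$ contains at least $n^\beta/(d_0+1)$ elements of $S$, and the corresponding scores are independent by (C1). Therefore
\[
P\big(\max_iU_i\le2n^b\big)\le\big(1-n^{-\lambda+o(1)}\big)^{n^\beta/(d_0+1)}\le\exp\big(-n^{\beta-\lambda+o(1)}\big)\to0.\qedhere
\]
\end{proof}

\end{document}
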